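# Limits on the Simplification of High-Order Boltzmann Machines by Bayesian Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Albizuri, d'Anjou, Graña, and Larrañaga obtain the structure of a high-order Boltzmann machine by intersecting the hypergraphs of Bayesian networks. They proved that the result contains the edges of the Markov network and consists of complete sets of that network. We study how large the simplification can be. Suppose that a positive distribution on $N$ binary variables has $t$ Bayesian networks whose intersection hypergraph has order at most $k$, where $44\lceil\log_2N\rceil\le k<N$. We prove that the largest possible clique of its Markov network has $N-\Theta((N/k)^{1/t})$ vertices for every fixed $t\ge2$, and $N-\log_2(N/k)+O(1)$ vertices when all the networks are used. One network allows at most $k\sqrt N$ vertices. We also construct distributions with a clique of $N-O(\sqrt N\log N)$ vertices for which the intersection of all the networks has order two. Finally, we identify connections of any order that the Markov network forces to remain. This description is exact if the variables may take any finite number of values.**

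***Index Terms*— Bayesian networks, Boltzmann machines, independence maps, log-linear models, lower bounds, Markov networks.**

## I. Introduction

The high-order Boltzmann machine (HOBM) [13] extends the Boltzmann machine [1] with connections that join any number of units. Its structure is a hypergraph, with one weight to be learned for each connection. The order of the hypergraph is the size of its largest connection.

Albizuri *et al.* [2] derive this structure from conditional independences. The Markov network $G_0$ of a positive distribution gives a valid hypergraph $L_{G_0}$. So does the Bayesian network of each ordering of the variables, and so does any intersection of these hypergraphs. For the intersection $L_\cap$ over all orderings, their Theorems 4 and 5 give

$$\{\text{vertices and edges of }G_0\}\subseteq L_\cap\subseteq L_{G_0}.\tag{1}$$

The lower bound says nothing about connections of order three or more, and their example saves one connection. Our aim is to find how far this lower bound can be raised, and thus how much the method can save.

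Let $\omega_t(N,k)$ be the largest size of a clique of $G_0$, over all positive distributions on $\{0,1\}^N$ having at most $t$ Bayesian networks whose intersection hypergraph has order at most $k$. We write $t=\infty$ when all the networks are allowed, and put $\ell=\lceil\log_2N\rceil$. We will prove the following.

| Networks | $\omega_t(N,k)$ | Range of the order |
|---|---|---|
| $t=1$ | $\Theta(k\sqrt N)$ | $44\ell\le k\le\sqrt N$ |
| fixed $t\ge2$ | $N-\Theta((N/k)^{1/t})$ | $44\ell\le k<N$ |
| $t=\infty$ | $N-\log_2(N/k)+O(1)$ | $44\ell\le k\le N$ |
| $t=\infty$ | at least $N-O(N^{1/k}\log N)$ | fixed $k\ge2$ |

Thus a second Bayesian network already changes the reach of the method. At logarithmic order, it raises the largest possible clique from about $\sqrt N\log N$ variables to almost all of them. The last row shows that the lower bound in (1) can be an equality when $L_{G_0}$ has $2^{N-o(N)}$ connections. We do not have a matching error term in that row.

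We know of no earlier quantitative bounds for this problem. The relation between hypergraphs and graphical independence models is also studied in [7]. Our lower bounds follow the Markov network as variables are summed out, a viewpoint found in the theory of collapsibility [3] and in searches for causal orderings [14]. Our constructions use the product of distributions of Geiger and Pearl [6] and classical transformations of Ising models [5]. Generating prescribed interactions by summing out units is studied in [4], [9], [11]. Here we need an exact cancellation, by a sublinear number of units that create no large cliques of their own.

Section II fixes the notation. Section III describes the connections forced by the Markov network, and Section IV derives the lower bounds. Section V gives distributions that attain them. Section VI treats bounded order, and Section VII concludes. Three constructions are proved in the appendixes.

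## II. Hypergraphs and Elimination of Variables

Let $P$ be a positive distribution on a set $U$ of $N$ variables. We identify variables, units and vertices. The variables are binary unless we say otherwise. Then $\ln P$ is a constant plus a unique consensus function $\sum_\lambda w_\lambda\prod_{v\in\lambda}x_v$, where $\lambda$ runs over the nonempty subsets of $U$.

The *Markov network* $G_0$ joins $a$ and $b$ unless they are independent given the other variables. Adjacency is equivalent to each of these conditions:

- the conditional distribution of $a$ given all other variables depends on $b$;
- some mixed second difference of $\ln P$ in $a$ and $b$ is nonzero;
- in the binary case, $w_\lambda\ne0$ for some $\lambda\supseteq\{a,b\}$.

The hypergraph $L_{G_0}$ consists of the nonempty complete sets of $G_0$.

In the *Bayesian network* of an ordering, the parents of a variable are the smallest set of predecessors given which it is independent of its other predecessors [12]. A variable and its parents form a *family*. The hypergraph of the network consists of the nonempty subsets of its families. All these hypergraphs, and their intersections, are closed under taking nonempty subsets.

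We will read an ordering backward, as an *elimination order* in which the variables are summed out one at a time. For $A\subseteq U$, let $G_A$ be the Markov network of the marginal on $A$.

*Lemma 1:* Let $P$ be a positive distribution of finite-valued variables, and suppose that $v$ is eliminated when the remaining set is $A$.

1) The parents of $v$ are its neighbors in $G_A$.
2) The graphs $G_{A-v}$ and $G_A-v$ can differ only on pairs of these neighbors.

*Proof:* By positivity, $P(x_v\mid x_{A-v})$ is defined everywhere. The parents are the variables of $A-v$ on which this function depends, which proves 1). In the identity $\ln P(x_A)=\ln P(x_{A-v})+\ln P(x_v\mid x_{A-v})$, the last term involves only $v$ and its neighbors. It does not affect the mixed differences of any other pair, which proves 2). □

To show that $\lambda\notin L_\cap$, it suffices to eliminate a sequence of vertices, ending with one in $\lambda$, whose families do not contain $\lambda$. All later families miss that last vertex.

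Our examples are assembled from distributions that we call *components*. Put $\sigma_v=2x_v-1$. Variables not mentioned in a component are uniform and independent of the rest.

The *parity component* on a set $A$, with $|A|\ge2$, is proportional to $1+\frac12\prod_{v\in A}\sigma_v$. As long as all of $A$ remains, the edges of its Markov network are the pairs in $A$. Once a vertex of $A$ is eliminated, the marginal is uniform.

A *spin component* is proportional to $\exp\sum J_{ab}\sigma_a\sigma_b$. Summing out a vertex with at most three neighbors only changes the couplings between those neighbors, since an even function of three spins has degree at most two. In particular, summing out the interior of a path with couplings $J_1,\dots,J_r$, whose interior vertices have degree two, adds

$$\operatorname{artanh}\prod_{i=1}^r\tanh J_i\tag{2}$$

to the coupling between its ends [5].

## III. Connections Forced by the Markov Network

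We call a nonempty complete set $\lambda$ of a graph $G$ *rigid* if $|\lambda|\le2$, or if every connected component $C$ of $G-\lambda$ satisfies one of two conditions:

- (R1) at most one vertex of $\lambda$ has neighbors in $C$;
- (R2) every vertex of $C$ is adjacent to all of $\lambda$ or to none of it.

*Theorem 2:* Let $G$ be a graph and $\lambda$ a nonempty set of its vertices. If $\lambda$ is rigid, then $\lambda\in L_\cap$ for every positive distribution of finite-valued variables with Markov network $G$. If $\lambda$ is not rigid, then $\lambda\notin L_\cap$ for some such distribution, not necessarily binary.

*Proof:* Let $\lambda$ be rigid, and suppose that no family of some elimination order contains it. We show that $\lambda$ stays rigid when a vertex $v\notin\lambda$ is eliminated. By assumption, $v$ is not adjacent to all of $\lambda$ at that time. If $|\lambda|\le2$, Lemma 1 shows that $\lambda$ stays complete.

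Otherwise let $C$ be the connected component of $v$. Under (R2), $v$ has no neighbor in $\lambda$, so only pairs within $C$ can change. Under (R1), only pairs within $C$ and its possible neighbor in $\lambda$ can change. In both cases $\lambda$ stays complete, and $C-v$ splits into connected components that satisfy the same condition as $C$.

Hence $\lambda$ is complete when its first vertex is eliminated. It lies in the family of that vertex, a contradiction. The second statement is proved in Appendix A. □

Vertices with the same closed neighborhood are called *twins*. A set of twins is complete and satisfies (R2).

*Corollary 3:* Every nonempty set of twins of $G_0$ belongs to $L_\cap$.

In the example of [2], the triangle that disappears has an outside vertex adjacent to exactly two of its vertices, so it is not rigid. By contrast, if $G_0$ lacks just one edge, then $N-2$ vertices are twins and the order of $L_\cap$ is at least $N-2$.

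## IV. Lower Bounds on the Order

*Theorem 4:* Let the Markov network of a positive distribution on $\{0,1\}^N$ have a clique $W$ of size $\omega=N-m$. If an intersection hypergraph of $t$ Bayesian networks has order at most $k$, then

$$\omega\le k\,2^m\qquad\text{and}\qquad\omega\le k\,(m+1)^t.\tag{3}$$

If $t=1$, then also $\omega\le k\sqrt N$.

*Proof:* Vertices of $W$ with the same neighbors outside $W$ are twins. There are at most $2^m$ such classes, so Corollary 3 gives the first bound.

For the second, fix an elimination order and let $w$ be its first vertex in $W$. At most $m$ vertices precede $w$. If $a\in W-w$ is in none of their families, then by Lemma 1 the edge $aw$ is still present when $w$ is eliminated. Hence at most $m+1$ families cover $W$. Doing this for each network covers $W$ by at most $(m+1)^t$ intersections of families, each of size at most $k$.

For $t=1$, every edge of $G_0$ lies in one of the $N$ families, by (1). Thus $\omega(\omega-1)\le Nk(k-1)$, which implies $\omega\le k\sqrt N$. □

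We can also bound the whole hypergraph of the Markov network.

*Proposition 5:* If $N\ge26\ell^2$ and $L_\cap$ has order $k$, then $|L_{G_0}|\le3k\,2^N/N$.

*Proof:* Let $\overline G$ be the complement of $G_0$, and let $\rho$ be the probability that a uniformly random subset of $U$ contains no edge of $\overline G$. It suffices to show $\rho\le3k/N$.

Let $B$ be the set of vertices of degree at least $2\ell$ in $\overline G$. A subset without edges either misses $B$, or contains a vertex of $B$ and none of its neighbors. Therefore

$$\rho\le2^{-|B|}+1/N,$$

and we may assume $|B|<\ell$. Take a maximal matching of $\overline G-B$, with $\nu$ edges. Since $\rho\le(3/4)^\nu$, we may also assume $\nu<3\ell$.

Every nonisolated vertex of $\overline G-B$ is matched or adjacent to a matched vertex, so there are at most $12\ell^2$ of them. Hence at least $N/2$ vertices have all their $\overline G$-neighbors in $B$. They fall into at most $2^{|B|}$ classes of twins of $G_0$. Corollary 3 gives $2^{-|B|}\le2k/N$. □

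## V. Distributions That Attain the Bounds

To combine many components while keeping the variables binary, we add a few *selector* units.

*Lemma 6:* Let $Q_1,\dots,Q_M$ be positive distributions on a nonempty set $V$ of binary variables. Let $S$ be a set of further binary variables with $2^{|S|}>M\ge1$. There is a positive distribution on $V\cup S$ such that:

1) every vertex of $S$ is adjacent in $G_0$ to all other vertices;
2) for $A\subseteq V$, two vertices of $A$ are adjacent in $G_{A\cup S}$ if and only if they are adjacent in the Markov network of the marginal of some $Q_i$ on $A$.

*Proof:* Let $x_S$ be uniform. When $x_S$ is the all-ones vector, let the variables of $V$ be independent and equal to one with probability $\theta\in(0,1)$. To each other value of $x_S$ assign some $Q_i$ as the conditional distribution of $V$, using every $Q_i$. Taking mixed differences at fixed $x_S$ gives 2).

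Now take mixed differences at the all-ones configuration. For a selector and a vertex of $V$ we get $\ln(\theta/(1-\theta))$ plus a term independent of $\theta$. For two selectors we get $|V|\ln\theta$ plus such a term. Thus 1) holds for all but finitely many $\theta$. □

If $S$ is eliminated last, the family of $v\in V$ is therefore contained in the union of $S$ and the families of $v$ in the components. We will always use fewer than $N^2$ components and take $|S|=2\ell$.

### A. All the Bayesian Networks

*Theorem 7:* Let $44\ell\le k\le N$. There is a positive distribution on $\{0,1\}^N$ whose Markov network has a complete set of size $N-\lceil\log_2(2N/k)\rceil$, and for which $L_\cap$ has order at most $k$ and at most $N^{O(1)}2^{k/2}$ connections.

*Proof:* Put $m=\lceil\log_2(2N/k)\rceil\le\ell$. Divide $U$ into sets $H,Z,S,W$, with $|H|=m$, $|Z|=18\ell$ and $|S|=2\ell$. Give each $a\in W$ a *type* $\tau(a)\subseteq H$, using each type at most $\lceil k/2\rceil$ times.

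Choose also sets $\zeta(a)\subseteq Z$ such that

$$\zeta(a)\cap\zeta(b)\not\subseteq\zeta(c)\quad\text{for all distinct }a,b,c\in W.\tag{4}$$

Such systems are known from key distribution [10]. Independent uniformly random subsets work with positive probability, since a given triple fails with probability $(7/8)^{18\ell}<N^{-3}$.

Apply Lemma 6 to the parity components on the following sets:

- $\{a,b\}\cup(\zeta(a)\cap\zeta(b))$, for distinct $a,b\in W$;
- $\{c,z\}\cup\tau(c)$, for $c\in W$ and $z\in Z$;
- $Z$.

Then $U-H$ is complete in $G_0$, and $h\in H$ is adjacent to $c\in W$ exactly when $h\in\tau(c)$.

Consider three vertices of $W$ that are not all of one type. Some $h\in H$ is adjacent to one of them, say $c$, but not to all three. Call the other two $a$ and $b$, and use (4) to choose $z\in(\zeta(a)\cap\zeta(b))-\zeta(c)$. We eliminate $h$, $z$ and $a$ in this order.

1) The family of $h$ misses $a$ or $b$.
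2) The only listed set containing both $c$ and $z$ contains $h$, so the family of $z$ misses $c$.
3) The only listed set containing both $a$ and $b$ contains $z$, so the family of $a$ misses $b$.

Hence $\{a,b,c\}\notin L_\cap$.

Every connection of $L_\cap$ thus meets $W$ in at most two vertices or within one type. Since $|U-W|\le21\ell$, the order is at most $\lceil k/2\rceil+21\ell\le k$. The number of connections is at most $2^{21\ell}(N^2+2^{m+\lceil k/2\rceil})$. □

*Corollary 8:* For $44\ell\le k\le N$,

$$\log_2(N/k)-1\le N-\omega_\infty(N,k)<\log_2(N/k)+2.$$

For every sufficiently large fixed $c$, the maximum of $|L_{G_0}|$ over positive distributions on $\{0,1\}^N$ with $|L_\cap|\le N^c$ is $\Theta(2^N(\log N)/N)$.

*Proof:* The right inequality follows from Theorem 7. The left one follows from (3) if $\omega_\infty\ge N/2$, and is immediate otherwise.

If $|L_\cap|\le N^c$, then closure under subsets makes its order $O(\log N)$, and Proposition 5 bounds $|L_{G_0}|$. Theorem 7 with $k=44\ell$ gives the matching example. □

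### B. A Fixed Number of Bayesian Networks

The second bound in (3) suggests placing the clique on a $t$-dimensional grid of side $p$, with the $j$th network restricting the $j$th coordinate. Each edge must then be removed by a vertex whose family contains both its ends. One outside vertex for each pair of coordinate values would require about $p^2$ outside vertices. We need only $tp$, because vertices of the clique can remove the edges of those eliminated after them.

*Proposition 9:* For every $t\ge2$ there is a constant $c_t\ge1$ with the following property. Let $p\ge3$ be odd. Let the vertices of a set $W$ carry labels in $\{0,\dots,p-1\}^t$, each label occurring at least $t+2$ times, and let $H$ be a set of $tp$ further vertices. There are $t$ elimination orders of $W\cup H$, and a component $Q_{ab}$ on $W\cup H$ for each pair $\{a,b\}\subseteq W$, such that:

1) $a$ and $b$ are adjacent in the Markov network of $Q_{ab}$;
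2) if $F_j(y)$ is the union over the components of the families of $y$ in the $j$th order, then every set $F_1(y_1)\cap\dots\cap F_t(y_t)$ has at most $t$ vertices in $H$, and its vertices in $W$ carry at most $c_t$ different labels.

The construction is given in Appendix B.

*Theorem 10:* For every fixed $t\ge2$, uniformly in $44\ell\le k<N$ as $N\to\infty$,

$$N-\omega_t(N,k)=\Theta\big((N/k)^{1/t}\big).$$

For $44\ell\le k\le\sqrt N$, we have $\omega_1(N,k)=\Theta(k\sqrt N)$.

*Proof:* Put $m=N-\omega_t$. Since $k<N$, (3) gives $m\ge1$ and then $2m\ge(\omega_t/k)^{1/t}$. Either $\omega_t\ge N/2$ or $m>N/2$, so in both cases $m\ge\frac14(N/k)^{1/t}$.

Conversely, let $p$ be the least odd integer not below $(4c_tN/k)^{1/t}$. Take $|W|=N-tp-2\ell$ and distribute the labels as evenly as possible. Each occurs at most $k/(4c_t)+1$ times. Since $p^t=O(N/k)=o(N)$, each occurs at least $t+2$ times for large $N$. Apply Proposition 9 and Lemma 6, eliminating the selectors last. The set $W\cup S$ is complete and has $N-tp$ vertices. The intersection of the $t$ networks has order at most $k/4+c_t+t+2\ell$, which is at most $k$ for large $N$.

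For $t=1$ the upper bound is in Theorem 4. For the lower bound, let $W$ consist of $\lfloor\sqrt N/2\rfloor$ groups of $\lfloor k/4\rfloor$ vertices. Take one extra vertex for each unordered pair of groups, equal groups included. For each pair in $W$, use the parity component on that pair and the extra vertex of its groups. Pad with unused variables to reach $N$ variables in all, and apply Lemma 6. Then $W$ is complete. Eliminating the extra vertices first and the selectors last gives families of size at most $k/2+1+2\ell\le k$. □

An intersection of $t$ networks with order $k$ has at most $N^t2^k$ connections. The machines of Theorem 10 therefore have polynomial size when $k=O(\log N)$.

## VI. Reduction to Bounded Order

Selectors produce connections of logarithmic order. To reach bounded order we replace them by small networks whose elimination adds the same weight to every pair in a large set.

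*Lemma 11:* Let $n\ge1$, $k\ge2$ and $q=\lceil(n+1)^{1/k}\rceil$. There are $\beta>0$, a multilinear polynomial $\Phi$ and a linear function $\Psi$ of $3kq$ binary variables $\mathbf h$ such that

$$\sum_{\mathbf h}\exp\big(\Phi(\mathbf h)+s\Psi(\mathbf h)\big)=e^{\beta s^2},\qquad s=0,1,\dots,n.\tag{5}$$

In the graph joining variables that share a monomial of $\Phi$, every clique has at most $k$ vertices, and the variables occurring in $\Psi$ are pairwise nonadjacent.

The proof is in Appendix C.

*Theorem 12:* Let $k\ge2$, and let $G$ be any graph on $n\ge2$ vertices. There is a positive distribution on $n+O(kn^{1/k}\log n)$ binary variables whose Markov network contains $G$ as an induced subgraph, and for which $L_\cap$ has order at most $k$. For $k=2$, the hypergraph $L_\cap$ consists exactly of the vertices and edges of the Markov network.

*Proof:* Give the vertices of $G=(V,E)$ distinct binary strings of length $d=\lceil\log_2n\rceil$. Let $B_1,\dots,B_{2d}$ be the subsets of $V$ obtained by fixing one bit, and put $B_{2d+1}=B_{2d+2}=V$. For each $j$ take a separate copy $H_j$ of the variables of Lemma 11. Define $P$ by the consensus function

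$$-2\beta\sum_{ab\in E}x_ax_b+\sum_j\big(\Phi(\mathbf h_j)+s_j\Psi(\mathbf h_j)\big),\qquad s_j=\sum_{a\in B_j}x_a.$$

Its Markov network induces $G$ on $V$.

Eliminate $H_j$ first. By Lemma 1, all the families that arise lie in $H_j\cup B_j$. By (5), the $j$th summand is replaced by $\beta s_j^2$, which cancels every edge of $G$ inside $B_j$. Let $ab$ be such an edge and let $c\notin H_j\cup B_j$. Eliminating $a$ next shows that $\{a,b,c\}\notin L_\cap$.

This excludes every triangle of $G$, since some $B_j$ contains exactly two of its vertices. It also excludes every triple formed by an edge of $G$ and an added vertex $c$: choose $j\in\{2d+1,2d+2\}$ with $c\notin H_j$.

Now let $\lambda\in L_\cap$ have at least three vertices. It is complete by (1), so it has at most one vertex in $V$, and its other vertices lie in a single $H_j$. The neighbors in $H_j$ of a vertex of $V$ occur in $\Psi$ and are pairwise nonadjacent. Hence $\lambda\subseteq H_j$, and $|\lambda|\le k$ by Lemma 11. The statement for $k=2$ follows from (1). □

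Taking $G$ complete and padding with independent variables gives $\omega_\infty(N,k)\ge N-O(N^{1/k}\log N)$ for fixed $k\ge2$. For $k=2$, the Markov network prescribes $2^{N-O(\sqrt N\log N)}$ weights, while the Bayesian networks leave at most $N(N+1)/2$.

## VII. Conclusion

We have extended the minimum connectivity theorem of [2] to connections of every order and obtained limits on the simplification by Bayesian networks. From order $44\lceil\log_2N\rceil$ upward, the least number of variables outside a clique is determined up to a constant factor for each fixed number $t\ge2$ of networks, and up to an additive constant when all networks are used. The examples are extremal and rest on exact independences. They do not describe the saving for typical distributions.

Two questions remain open. At order two, we have only shown that the least number of variables outside a clique lies between $\log_2N-2$ and $O(\sqrt N\log N)$. Also, the converse in Theorem 2 uses variables with more than two values, so a given graph may force further connections when all the variables are binary.

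## Appendix A: Removing a Connection That Is Not Rigid

We use the product construction of [6]. Draw independent samples from several components, and let the variable at $v$ be the vector of their values at $v$. The Markov network of any marginal is then the union of those of the components.

A parity component on an edge supplies that edge and creates no others under elimination. For a path of length $r\ge2$ whose ends are adjacent, define its *cycle component* as the spin component with coupling $1$ along the path and coupling $-\operatorname{artanh}((\tanh1)^r)$ between the ends. Eliminate the interior vertices in order. The neighbors of each are the initial vertex and the next vertex of the path. Afterward the ends are nonadjacent, by (2).

If $\lambda$ is not complete, use a uniform component and a parity component on every edge of $G$. Eliminating first an end of a missing edge in $\lambda$ gives $\lambda\notin L_\cap$.

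Suppose that $\lambda$ is complete but not rigid. Then $|\lambda|\ge3$, and some connected component $C$ of $G-\lambda$ violates both (R1) and (R2). Call a vertex of $C$ *partial* if it is adjacent to some but not all of $\lambda$. There is a path $v_1,\dots,v_r$ in $C$, with $r\ge1$, such that $v_1$ is partial and adjacent to some $a\in\lambda$, and $v_r$ is adjacent to some $b\in\lambda-a$. Choose a shortest one. If $r\ge2$, minimality shows that each partial vertex of $C$ has just one neighbor in $\lambda$, and that $v_1,\dots,v_{r-1}$ have no neighbor in $\lambda-a$.

*Case 1: $v_r$ is partial.* Use the cycle component of $a,v_1,\dots,v_r,b$, and parity components on all edges except $ab$. The Markov network is $G$. Eliminate $v_1,\dots,v_r,a$. If $r=1$, the family of $v_1$ does not contain $\lambda$ because $v_1$ is partial. If $r\ge2$, the families of the $v_i$ meet $\lambda$ within $\{a,b\}$. The family of $a$ misses $b$.

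*Case 2: $v_r$ is adjacent to all of $\lambda$.* Then $r\ge2$. Choose $c\in\lambda-\{a,b\}$. Use the cycle components of $a,v_1,\dots,v_r$ and of $b,v_r,c$, and parity components on all edges except $av_r$ and $bc$. The Markov network is again $G$. Eliminate $v_1,\dots,v_r,b$. The first $r-1$ families meet $\lambda$ only in $a$. The family of $v_r$ misses $a$, and that of $b$ misses $c$.

In both cases $\lambda\notin L_\cap$, which completes the proof of Theorem 2. □

## Appendix B: Components for a Fixed Number of Networks

We prove Proposition 9. Write $a_j$ for the $j$th coordinate of the label of $a\in W$. Divide $H$ into sets $H_j=\{h_{j,0},\dots,h_{j,p-1}\}$, for $j=1,\dots,t$. Choose disjoint sets $R_1,\dots,R_t\subseteq W$, each containing exactly one vertex of every label.

### A. Three or More Networks

Indices are taken modulo $t$, and $i^-=\max(i-1,0)$. The *level* of $c\in R_j$ is $c_{j-1}+c_j$. The $j$th order eliminates $H_j$, then $R_j$ by nondecreasing level, and then the other vertices.

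Fix a pair $\{a,b\}$. For each $j$, call one of the numbers $a_j,b_j$ by the name $e_j$ and the other $f_j$, subject to the following rule. If $R_j$ meets $\{a,b\}$, fix a vertex $c$ of least level in the intersection and require

$$f_{j-1}=c_{j-1},\qquad e_j=c_j.\tag{6}$$

These requirements are compatible. Coordinate $j$ is constrained twice only when one of the two vertices is in $R_j$ and the other is in $R_{j+1}$. Then $e_j$ comes from the first and $f_j$ from the second.

If $f_{j-1}=e_j=0$, put $v_j=h_{j,f_j}$. Otherwise let $v_j$ be the vertex of $R_j$ whose coordinates $j-1,j,j+1$ are

$$(f_{j-1}^-,\;e_j^-,\;f_j)$$

and whose other coordinates are zero. Let $Q_{ab}$ be the parity component on $A_{ab}=\{a,b,v_1,\dots,v_t\}$. It satisfies 1).

The first vertex of $A_{ab}$ in the $j$th order is $v_j$. Indeed, the only other possible members of $A_{ab}\cap(H_j\cup R_j)$ are $a$ and $b$. They are not in $H_j$. If they are in $R_j$, their level is at least $f_{j-1}+e_j$ by (6), whereas a vertex $v_j\in R_j$ has smaller level. Hence $F_j(y)$ consists of $y$ and the sets $A_{ab}$ with $v_j=y$. In particular, it has at most one vertex in $H_j$.

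The $j$th coordinates of the vertices of $A_{ab}\cap W$ belong to

$$\{0,\;f_{j-1},\;e_j,\;e_j^-,\;f_j,\;f_j^-\}.$$

If $v_j=h_{j,\gamma}$, this set lies in $\{0,\gamma,\gamma-1\}$. If $v_j\in R_j$ has coordinates $(\alpha,\eta,\gamma)$ in positions $j-1,j,j+1$, it lies in $\{0,\alpha,\alpha+1,\eta,\eta+1,\gamma,\gamma-1\}$. Thus the $j$th coordinate takes at most seven values on $F_j(y)\cap W$. This proves 2) with $c_t=7^t$.

### B. Two Networks

Regard a label as $(\xi_1,\xi_2)\in\mathbb Z_p^2$. Call $\xi_1$ and $\xi_1+\xi_2$ its *1-forms*, and $\xi_2$ and $\xi_1-\xi_2$ its *2-forms*. Since $p$ is odd, prescribing any two of the four forms determines exactly one label.

We say that a vertex of $W$ *knows* the values of its four forms and of $\xi_1+1$ and $\xi_2+1$. The vertex $h_{j,i}$ knows $0$ and $i$. So each vertex knows at most six values.

Put $M=W-R_1-R_2$, which has at least two vertices of each label. The first elimination order, denoted by $<$, is

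$$H_1,\quad R_1\text{ by increasing }\xi_1,\quad M,\quad R_2\text{ by decreasing }\xi_2,\quad H_2.$$

The second is its reverse.

**The vertices of a component.** Fix $a<b$ in $W$.

- If $a\notin R_1$, let $v\in R_1$ have 2-forms $a_1,b_1$.
- If $a\in R_1$, let $v\in R_1$ have label $(a_1-1,b_1)$, or let $v=h_{1,b_1}$ if $a_1=0$. Choose also $u\in M$ with 1-forms $a_2,b_1$.
- If $b\notin R_2$, let $v'\in R_2$ have 1-forms $b_2,a_2$.
- If $b\in R_2$, let $v'\in R_2$ have label $(a_2,b_2-1)$, or let $v'=h_{2,a_2}$ if $b_2=0$. Choose also $u'\in M$ with 2-forms $b_1,a_2$.

At most two of these vertices, counting $a$ and $b$, lie in $M$, so we can choose them all distinct. Among them $v$ is first and $v'$ is last. Also $a<u$ and $u'<b$ whenever $u$ or $u'$ is present.

**The couplings.** We take $Q_{ab}$ to be a spin component. Give $ab$ the coupling $-J$, where

$$J=\tfrac14(\ln\cosh5+\ln\cosh1-2\ln\cosh3)>0.$$

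This ensures 1).

If $u$ is present, give $va,vb,vu,ua$ the couplings $1,1,3,K$. If it is absent, give $va$ and $vb$ a coupling $\kappa$ with $\frac12\ln\cosh2\kappa=J$. In either case, summing out $v$ adds $J$ to the coupling of $ab$ and removes that edge. Define the couplings of $v'b,v'a,v'u',u'b$ in the same way, with the same $K$.

Suppose that $u'$ is present. After $v$ is summed out, $b$ and $v'$ are joined by their edge, by the path through $u'$, and, if $u$ is present, by the path $v',a,u,b$. By (2), their coupling when all other vertices are summed out is

$$1+\operatorname{artanh}(\tanh3\,\tanh K)+r(K),$$

where $r$ is continuous and $|r|<1$, because the edge $v'a$ has coupling $1$. This expression changes sign as $K$ runs over the real line. Choose $K$ so that it vanishes. If $u$ is also present, then by symmetry the same $K$ makes $a$ and $v$ marginally independent. If only $u$ is present, choose $K$ for this last property by the same argument.

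**The families.** We claim that, in the first order, every parent in $W$ has a 1-form whose value is known by its child.

- The parents of $v$ are among $a,b,u$. They have 1-forms $a_1,b_1,b_1$ respectively, and $v$ knows these values.
- The parents of $a$ are among $u,v'$. Each of them that lies in $W$ has a 1-form equal to $a_2$.
- The parents of $u$ and of $u'$ are among $b,v'$. Both $u$ and $u'$ know $b_1$ and $a_2$.
- If $u'$ is absent, the parents of $b$ are among $u,v'$, which have 1-forms $b_1$ and $b_2$ respectively. If $u'$ is present, then $b$ and $v'$ are the last two vertices of the component, and $b$ has no parent by the choice of $K$.
- The vertex $v'$ has no parent.

Thus every label in $F_1(y)\cap W$ satisfies one of at most twelve equations, each setting a 1-form equal to a value known by $y$. Moreover, a vertex of $H_1$ is never a parent in the first order.

The construction is symmetric under reversing the order and exchanging the indices $1$ and $2$. The same statements therefore hold for $F_2$, the 2-forms and $H_2$. A 1-form and a 2-form determine the label, so 2) holds with $c_2=144$. □

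## Appendix C: Exact Cancellation with Few Units

We prove Lemma 11. Standard quadratic penalties, as in [8], force the units to encode $s$ with high probability. A fixed point argument then removes the error.

Let $\mathbf h=(\mathbf x,\mathbf y,\mathbf z)$, each part indexed by pairs $(i,d)$ with $0\le i<k$ and $0\le d<q$. For $0\le s\le n$, let $d_i(s)$ be the digits of $s$ in base $q$, and let $\mathbf x^s$ have ones exactly at the positions $(i,d_i(s))$. Put

$$T(\mathbf x)=\sum_{i,d}dq^ix_{id},$$

$$B(\mathbf x,\mathbf y)=T(\mathbf x)T(\mathbf y)+\sum_i\Big(\sum_dx_{id}-1\Big)\Big(\sum_dy_{id}-1\Big).$$

The integer

$$s^2-2sT(\mathbf x)+B(\mathbf x,\mathbf x)=(s-T(\mathbf x))^2+\sum_i\Big(\sum_dx_{id}-1\Big)^2$$

is nonnegative and vanishes only at $\mathbf x=\mathbf x^s$. Let $\Lambda=1+\max_{\mathbf x,\mathbf y}|B(\mathbf x,\mathbf y)-B(\mathbf x,\mathbf x)|$, and define

$$D(\mathbf h,s)=s^2-2sT(\mathbf x)+B(\mathbf x,\mathbf y)+\Lambda\sum_{i,d}\big[(x_{id}-y_{id})^2+(y_{id}-z_{id})^2\big].$$

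Then $D=0$ when $\mathbf x=\mathbf y=\mathbf z=\mathbf x^s$, and $D\ge1$ otherwise.

For $\mathbf g\in[-1,1]^{n+1}$, let

$$\Gamma_{\mathbf g}(\mathbf z)=\sum_{s=0}^ng_s\prod_{i=0}^{k-1}z_{i,d_i(s)}.$$

We have $\Gamma_{\mathbf g}(\mathbf x^s)=g_s$ and $|\Gamma_{\mathbf g}|\le n+1$. With $\beta=n+2+3kq$, it follows that

$$\sum_{\mathbf h}e^{\Gamma_{\mathbf g}(\mathbf z)-\beta D(\mathbf h,s)}=e^{g_s}+\varepsilon_s(\mathbf g),\qquad0\le\varepsilon_s(\mathbf g)\le2^{3kq}e^{n+1-\beta}<\tfrac12.\tag{7}$$

The continuous map $\mathbf g\mapsto(\ln(1-\varepsilon_s(\mathbf g)))_s$ sends $[-1,1]^{n+1}$ into itself. By Brouwer's theorem it has a fixed point $\mathbf g$, at which every sum in (7) equals one. Hence (5) holds with

$$\Phi(\mathbf h)=\Gamma_{\mathbf g}(\mathbf z)-\beta D(\mathbf h,0),\qquad\Psi(\mathbf h)=2\beta T(\mathbf x).$$

In its multilinear form, $\Phi$ joins only three kinds of pairs: an $x$-variable and a $y$-variable; $y_{id}$ and $z_{id}$; and two $z$-variables with different indices $i$. A complete set with at least three vertices therefore consists of $z$-variables and has at most $k$ of them. The $x$-variables are pairwise nonadjacent, as required. □
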